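# How Well Can the Lag Weights of Latent Factors Be Learned? Sharp Lower Bounds for Factor-MIDAS Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-MIDAS regressions give each latent factor its own lag profile, and existing theory assigns the profile parameters a root-$T$ rate. We determine the best uniform rate in a Gaussian model with a fixed number $K\ge2$ of relevant factors, unknown factor covariance, and two-parameter exponential Almon weights on lags $0,\dots,J$. The set of profiles is identified throughout the model if and only if $J\ge2K$. In that case, for profiles at least $\Delta$ apart with $\Delta$ small, the minimax error is of order $\min\{T^{-1/(4K)},\,T^{-1/2}\Delta^{-(2K-1)}\}$. The lower bound holds with pervasive factors and no idiosyncratic noise. The upper bound needs only $2K$ informative predictors, provided the idiosyncratic errors are independent and $\log N=o(T)$. Knowing that the factors are orthonormal does not restore a uniform root-$T$ rate.

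*J.E.L. Codes:* C13, C22, C38, C53.

## 1 Introduction

A MIDAS regression summarizes many high-frequency lags by a few weighting parameters (Ghysels, Sinko and Valkanov, 2007). These parameters describe how quickly the influence of a regressor builds up and dies out. In factor-MIDAS regressions, the regressors are latent factors extracted from a panel of $N$ predictors (Marcellino and Schumacher, 2010).

Koh (2023) develops distribution theory for this model with strong factors. Hounyo and Li (2026) treat weak factors by combining the scaling of Huang et al. (2022) with the selection of Giglio, Xiu and Zhang (2023). Each of their $K$ factors has its own exponential Almon profile. Their Lemma 16(iii) and Remark 1 state a $T^{-1/2}$ rate for the profile parameters once the number of selected predictors dominates $\sqrt T$.

We ask whether any procedure can deliver this precision uniformly. The obstacle is unrelated to factor strength. A panel reveals its factors only up to a linear transformation, and a transformed factor enters the target through a *combination* of profiles. The transformation must therefore be learned together with the profiles.

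Our main result is the exact cost of doing so, in a Gaussian model with $K\ge2$ relevant factors and unknown factor covariance. With at least $2K+1$ lags, the minimax rate is $T^{-1/(4K)}$. It is $T^{-1/8}$ for two factors and $T^{-1/12}$ for three. If the profiles are $\Delta$ apart, a root-$T$ rate returns, with a worst-case constant of order $\Delta^{-(2K-1)}$. With fewer lags, different sets of profiles can generate identical data. Neither a larger panel nor a better factor estimator removes these limits.

The closest mathematical work concerns mixtures and super-resolution. Heinrich and Kahn (2018) separate pointwise from minimax rates for one-parameter mixtures. Li, Zhu, Gao and Liao (2021) study the recovery of clustered frequencies from several linear combinations, a counterpart of our problem for one-parameter weights. An Almon profile with a negative quadratic coefficient is a sampled Gaussian curve, which also connects the problem to location-scale mixtures. There, Hardt and Price (2015) obtain sharp rates for two components, Ho and Nguyen (2016) trace slow rates to the heat equation, and a recent preprint (arXiv:2612.46005) gives separation-dependent minimax rates.

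Our upper bound adapts two ideas from this literature: the zero count of Kalai, Moitra and Valiant (2010), and Heinrich and Kahn's analysis of clusters scale by scale. The lower bound needs a different construction. Two mixtures are hard to distinguish when one combination of their components nearly agrees. Here $K$ combinations must agree at once, through a well-conditioned change of factors. We construct a relation among $K+1$ Almon curves that has the largest possible number of zeros and corresponds to a change of factors arbitrarily close to the identity. Its curves have pairwise distinct linear coefficients, which is what produces the exponent $1/(4K)$ and the exact dependence on $\Delta$.

Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_K$ for the $K$th singular value, and $Z_{[I]}$ for the rows of $Z$ indexed by $I$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed quantities $K,J,m,L,\Theta$ below, but not on $N$, $T$ or $\Delta$.

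### 2.2 Model Setup

For $\theta=(u,v)\in\mathbb R^2$, let
$$
g_\theta(z)=e^{uz+vz^2},\qquad S(\theta)=\sum_{j=0}^Jg_\theta(j),\qquad b_j(\theta)=g_\theta(j)/S(\theta).
$$
The row vector $b(\theta)=(b_0(\theta),\dots,b_J(\theta))$ is the exponential Almon profile. With $m$ high-frequency dates per period and forecast horizon $h$, we observe
$$
x_\tau=\beta f_\tau+e_\tau\in\mathbb R^N,\qquad 1-J\le\tau\le mT,
$$
$$
y_{t+h}=\sum_{k=1}^K\alpha_k\sum_{j=0}^Jb_j(\theta_k)f_{k,mt-j}+\varepsilon_{t+h},\qquad 1\le t\le T. \tag{1}
$$
This is the model of Hounyo and Li without additional observed regressors. Write $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$, and let $B(\boldsymbol\theta)$ be the matrix with rows $b(\theta_k)$.

Factor labels are arbitrary, so the loss is the Hausdorff distance
$$
d(\hat{\boldsymbol\theta},\boldsymbol\theta)=\max\Big\{\max_l\min_k\|\hat\theta_l-\theta_k\|,\ \max_k\min_l\|\hat\theta_l-\theta_k\|\Big\}.
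$$
For $J\ge2$ we have $\log(b_1/b_0)=u+v$ and $\log(b_2/b_0)=2u+4v$. Thus $\theta\mapsto b(\theta)$ is bi-Lipschitz on compact sets, and rates for the parameters are also rates for the weights. If the factors in (1) were observed, least squares on their lags and these two identities would give a uniform root-$T$ estimator.

### 2.3 Assumptions

Fix $L\ge2$ and a compact set $\Theta\subset\mathbb R^2$ with nonempty interior.

**Assumption 1.** *The process $f_\tau$ is centered, stationary and Gaussian. For every $n$, the covariance matrix of $(f_1',\dots,f_n')'$ has eigenvalues in $[1/L,L]$.*

**Assumption 2.** *The entries of $\beta$ are at most $L$ in absolute value. There are two disjoint sets $I$ of $K$ predictors, each satisfying $\sigma_K(\beta_{[I]})\ge1/L$.*

Assumption 2 covers pervasive factors and also panels with only $2K$ informative series. With a suitable $L$, it follows from Assumption 2 of Hounyo and Li once their informative subset is large. Indeed, the Cauchy–Binet formula gives $K$ rows with determinant bounded away from zero, and it applies again after these rows are removed.

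**Assumption 3.** *The errors $e_{i,\tau}$ are centered Gaussian with standard deviations $\sigma_i\in[0,L]$, and $\varepsilon_{t+h}\sim N(0,1)$. All errors are mutually independent and independent of the factors.*

**Assumption 4.** *For every $k$, $\theta_k\in\Theta$ and $1/L\le|\alpha_k|\le L$.*

Let $\mathcal P(\Delta)$ be the class of models satisfying Assumptions 1–4 with $\|\theta_k-\theta_l\|\ge\Delta$ for $k\ne l$. The class $\mathcal P(0)$ imposes no separation. Throughout, $N\ge2K$. The upper bounds also require $\log N=o(T)$, while the lower bounds allow any such $N$.

### 2.4 Algorithm and Implementation

The estimator first fits an unrestricted MIDAS regression (Foroni, Marcellino and Schumacher, 2015). It uses the classical device of instrumenting one set of factor indicators by another (Madansky, 1964). It then estimates the profiles and the transformation together.

**Algorithm 1.**

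*S1. Selection.* Let $\hat\Gamma$ be the average of $x_\tau x_\tau'$ over $1\le\tau\le\tau_0=\lfloor mT/2\rfloor$. Choose disjoint sets $I_1,I_2$ of size $K$ that maximize $\sigma_K$ of the $I_2\times I_1$ block of $\hat\Gamma$.

*S2. Unrestricted regression.* Using the periods with $mt-J>\tau_0$, regress $y_{t+h}$ on $(x_{[I_1],mt-j})_{j=0}^J$ with instruments $(x_{[I_2],mt-j})_{j=0}^J$. Arrange the coefficients in a $K\times(J+1)$ matrix $\hat G$, one column per lag. Set $\hat G=0$ if the moment matrix is singular.

*S3. Unmixing.* Minimize $\|\hat G-VB(\boldsymbol\theta)\|$ over $\boldsymbol\theta\in\Theta^K$ and matrices $V$ with $\|V\|,\|V^{-1}\|\le2KL^6$. Return the minimizing $\hat{\boldsymbol\theta}$.

The algorithm does not use $\Delta$. Its purpose is to establish attainability, and we have not optimized its running time.

## 3 Asymptotic Theory

### 3.1 Identification of the Lag Profiles

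**Theorem 1.** *Let $K\ge2$ and fix $N\ge2K$. The law of the observed process determines the set $\{\theta_1,\dots,\theta_K\}$ throughout $\mathcal P(0)$ if and only if $J\ge2K$. For $J<2K$, identification fails even among models with $K$ distinct parameters $\theta_k$, no idiosyncratic noise, and i.i.d. factors whose covariance is arbitrarily close to the identity.*

Three lags suffice for observed factors, whatever $K$ is. Latent factors require $2K+1$. The choice $J=11$ in Hounyo and Li therefore guarantees identification for up to five factors, whereas their application allows ten. The theorem does not assert that the failure for larger $K$ is generic.

### 3.2 The Minimax Rate

**Theorem 2.** *Let $K\ge2$, $J\ge2K$ and $\log N=o(T)$. There is $\Delta_0>0$ such that, for all large $T$ and all $0\le\Delta\le\Delta_0$,*
$$
\inf_{\hat{\boldsymbol\theta}}\ \sup_{\mathcal P(\Delta)}\ \mathbb E\,d(\hat{\boldsymbol\theta},\boldsymbol\theta)\ \asymp\ \min\Big\{T^{-1/(4K)},\ \frac{1}{\sqrt T\,\Delta^{2K-1}}\Big\}. \tag{2}
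$$
*Algorithm 1 attains this rate.*

*Moreover, let $\beta^*$ be any matrix satisfying Assumption 2 with $L/2$ in place of $L$. The lower bound holds among models with $e_\tau=0$, all $\alpha_k=1$, i.i.d. $N(0,HH')$ factors and loadings $\beta^*H^{-1}$. Here $H$ may be confined to any fixed neighborhood of the identity, with a constant depending on that neighborhood.*

The matrix $\beta^*$ may be pervasive and arbitrarily tall, and the factor space is then observed exactly. No condition on factor strength or on the number of selected predictors can therefore yield a uniform root-$T$ rate. Conversely, (2) is attained with only $2K$ informative predictors.

At a fixed model with distinct profiles, Algorithm 1 is root-$T$ consistent. In the worst case, however, the error falls below the distance between the profiles only when $T$ reaches order $\Delta^{-4K}$.

### 3.3 Orthonormal Factors and Other Weighting Schemes

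Hounyo and Li treat an identity factor covariance as a normalization. In (1) it is a restriction, because whitening mixes factors with different profiles. To see how much it helps, let $\mathcal P^\perp\subset\mathcal P(0)$ consist of the models with i.i.d. $N(0,\mathbb I_K)$ factors and $e_\tau=0$. Let $R_T^\perp$ be the minimax risk over this class. A lower bound on $R_T^\perp$ also applies to every larger class.

**Theorem 3.** *Let $K\ge2$ and let $T$ be large.*

*(i) If $b(\theta)$ is replaced by any $K$ times continuously differentiable weighting scheme, on a compact Euclidean parameter set with nonempty interior, then $R_T^\perp\gtrsim T^{-1/(2K)}$, with a constant depending on the scheme.*

*(ii) For exponential Almon weights, $R_T^\perp\gtrsim T^{-1/(2K+2)}$.*

*(iii) For exponential Almon weights with $K=2$, $J\ge4$ and $\log N=o(T)$, $R_T^\perp\asymp T^{-1/6}$.*

With two i.i.d. factors and a noiseless panel, exact orthonormality thus improves the rate from $T^{-1/8}$ to $T^{-1/6}$. Allowing any fixed amount of unknown factor correlation loses this gain. For $K\ge3$ we do not determine the exact exponent under orthonormality. When $J\ge2K$, the risk lies between $T^{-1/(2K+2)}$ and $T^{-1/(4K)}$, up to constants.

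### 3.4 Comparison with the Usual Second Step

The usual second step, including Step S3 of Hounyo and Li, fits one profile to each extracted factor. It does not estimate a transformation.

**Proposition 1.** *Suppose Assumptions 1–4 hold, $J\ge2K$, and the $\theta_k$ are distinct. Fix an invertible matrix $H$ that is not a scaled permutation matrix. Then the mean squared distance between the regression function in (1) and*
$$
\sum_{l=1}^K\tilde\alpha_l\sum_{j=0}^Jb_j(\tilde\theta_l)(Hf_{mt-j})_l
$$
*is bounded away from zero over all $\tilde\alpha\in\mathbb R^K$ and $\tilde{\boldsymbol\theta}\in\Theta^K$.*

Recovering the factor space is therefore not enough for that second step to be correctly specified. The difficulty is absent when all factors share one profile, as they do in the simulations of Hounyo and Li. The unrestricted regression is unaffected by $H$, and the slow rates in Theorems 2 and 3 are statements about the profiles, not about forecast errors.

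## 4 Conclusion

In the Gaussian model studied here, the precision of factor-specific lag weights is limited by the unknown transformation of the factors. With $K\ge2$ Almon profiles and unknown factor covariance, identification throughout the model takes $2K+1$ lags. The minimax rate is then $T^{-1/(4K)}$ for strong and weak factors alike. A uniform root-$T$ theory needs further structure, such as well-separated profiles. The exact rate for three or more orthonormal factors remains open.

## Appendix A. Mathematical Proofs

The lemmas used below are stated and proved in Appendix B. Fix an interior point $\theta^*$ of $\Theta$.

We use Le Cam's two-point bound with Pinsker's inequality (Tsybakov, 2009, Chapter 2). If two models have Kullback–Leibler divergence at most $1/2$ and their parameters are at distance $a$, then every estimator has expected loss at least $a/4$ under one of them.

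### A.1 Proof of Theorem 1

For $J\ge2K$, identification follows from the consistency of Algorithm 1, proved in Section A.2.

For the converse we construct a pair of models, for arbitrary $J$. Take $\vartheta_k=(u_k,v_k)$, $\mu_k$, $\eta$ and $R$ from Lemma 4, with $\delta,s>0$ small. Set
$$
\theta_k=\theta^*+(su_k,\ s^2v_k)\in\Theta,\qquad k=0,\dots,K.
$$
Then $g_{\theta_k}(j)=g_{\theta^*}(j)g_{\vartheta_k}(js)$, so
$$
b(\theta_0)=\sum_{k=1}^K\tilde\mu_kb(\theta_k)+\rho,\qquad
\tilde\mu_k=\mu_k\frac{S(\theta_k)}{S(\theta_0)},\qquad
\rho_j=\frac{g_{\theta^*}(j)R(js)}{S(\theta_0)}. \tag{A1}
$$
Let $H$ be the identity matrix with its first column replaced by $(\tilde\mu_1,\dots,\tilde\mu_K)'$. Lemma 4 gives $H=\mathbb I_K+O(\delta)$ and $\|\rho\|\lesssim\delta s^{2K}$.

Let $f_\tau$ be i.i.d. $N(0,\mathbb I_K)$, let $e_\tau=0$, and let all slopes equal one. Consider the following models.

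| Model | Factors | Loadings | Profile parameters |
|---|---|---|---|
| $P_0$ | $f_\tau$ | $\beta^*$ | $\theta_0,\theta_2,\dots,\theta_K$ |
| $P_1$ | $Hf_\tau$ | $\beta^*H^{-1}$ | $\theta_1,\theta_2,\dots,\theta_K$ |

By Lemma 4(i), for small $\delta$ and $s$ both belong to $\mathcal P(c_1s)$, with $c_1>0$ fixed. Their parameter sets are at distance at least $2\eta\delta s$.

The two panels are identical. By (A1), the regression functions differ by $\sum_j\rho_jf_{1,mt-j}$. Conditioning on the factors gives
$$
\mathrm{KL}(P_0,P_1)=\tfrac12T\|\rho\|^2\lesssim T\delta^2s^{4K}. \tag{A2}
$$
If $J\le2K-1$, Lemma 4(iii) gives $\rho=0$, so the observed processes have the same law. ∎

### A.2 Proof of Theorem 2

*Lower bound.* In the preceding construction take
$$
s=\max\{\Delta/c_1,\ T^{-1/(4K)}\},\qquad \delta=c_2T^{-1/2}s^{-2K}\le c_2.
$$
These values are admissible when $\Delta_0$ and $c_2$ are small and $T$ is large. Both models belong to $\mathcal P(\Delta)$. A small enough $c_2$ places $H$ in the prescribed neighborhood and makes (A2) at most $1/2$. The risk is therefore at least a constant times
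$$
\delta s=c_2T^{-1/2}s^{-(2K-1)},
$$
which has the order in (2).

*Upper bound.* Work on the event $\Omega$ of Lemma 5, with $V$ and $G$ as defined there, and put $\epsilon=\|\hat G-G\|$. The true pair is feasible in S3, so the minimizer satisfies
$$
\|\hat VB(\hat{\boldsymbol\theta})-VB(\boldsymbol\theta)\|\le2\epsilon.
$$
Multiplying by $\hat V^{-1}$ shows that each $b(\hat\theta_l)$ lies within $O(\epsilon)$ of the span of $b(\theta_1),\dots,b(\theta_K)$.

Apply Lemma 3 with $n=K+1$, distinguished parameter $\hat\theta_l$, and $c_0=1/S(\hat\theta_l)\gtrsim1$. If $d_1\le d_2$ are the two smallest distances from $\hat\theta_l$ to the $\theta_k$, then
$$
d_1^{2K}\le d_1d_2^{2K-1}\le C\epsilon. \tag{A3}
$$
Multiplying by $V^{-1}$ instead gives the same bound with the two parameter sets exchanged. Hence $d(\hat{\boldsymbol\theta},\boldsymbol\theta)\le(C\epsilon)^{1/(2K)}$.

We claim that also $d(\hat{\boldsymbol\theta},\boldsymbol\theta)\le C\epsilon(2/\Delta)^{2K-1}$ for $\Delta>0$. If $\Delta\le2(C\epsilon)^{1/(2K)}$, this follows from the previous bound. Otherwise, the $K$ disjoint open balls of radius $\Delta/2$ around the $\theta_k$ each contain an estimate, and therefore exactly one. Each estimate then has $d_2\ge\Delta/2$, and (A3) proves the claim.

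Take expectations using $\mathbb E[\epsilon^21_\Omega]\lesssim1/T$ and Jensen's inequality. The loss is bounded, so $\Omega^c$ contributes $O(1/T)$, which is smaller than (2). ∎

### A.3 Proof of Theorem 3

*(i)* We use a rank-one perturbation familiar from Gaussian quadrature (Golub, 1973). Let $\Lambda=\mathrm{diag}(1,\dots,K)$ and let $\iota$ be the vector of ones. Choose a unit vector $w$ orthogonal to $\iota,\Lambda\iota,\dots,\Lambda^{K-2}\iota$. Set $\tilde\Lambda=\Lambda+\delta ww'$ for a small fixed $\delta>0$. By induction,
$$
\tilde\Lambda^n\iota=\Lambda^n\iota,\qquad 0\le n\le K-1. \tag{A4}
$$
Write $\tilde\Lambda=U\,\mathrm{diag}(\tilde\lambda_k)\,U'$, with $U$ orthogonal and close to the identity. Each $\tilde\lambda_k-k$ lies in $[0,\delta]$, and these differences sum to $\delta$. The two spectra are therefore at Hausdorff distance at least $\delta/K$.

Let $\gamma(\lambda)$ be a unit-speed line through an interior parameter, and put $\varphi_j=b_j\circ\gamma$. Compare two models in $\mathcal P^\perp$:

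- factors $f$, loadings $\beta^*$, slopes $\iota$, and parameters $\gamma(sk)$;
- factors $U'f$, loadings $\beta^*U$, slopes $U'\iota$, and parameters $\gamma(s\tilde\lambda_k)$.

The panels agree. The coefficients on $f_{mt-j}$ are $\varphi_j(s\Lambda)\iota$ and $\varphi_j(s\tilde\Lambda)\iota$, which differ by $O(s^K)$ by Taylor's theorem and (A4). The divergence is $O(Ts^{2K})$ and the parameter distance is of order $s$. Take $s$ to be a small multiple of $T^{-1/(2K)}$.

*(ii)* Define the Hermite polynomials by $e^{\chi z-z^2/2}=\sum_n\mathrm{He}_n(\chi)z^n/n!$. Since $\mathrm{He}_K$ has $K\ge2$ distinct real roots, it has a root $\chi\ne0$. Repeat the argument with
$$
\gamma(\lambda)=\theta^*+(\chi\lambda,-\lambda^2/2),\qquad
\varphi_j(\lambda)=\frac{g_{\gamma(\lambda)}(j)}{S(\theta^*)}=b_j(\theta^*)\sum_{n\ge0}\mathrm{He}_n(\chi)\frac{(\lambda j)^n}{n!}.
$$
In each model, this choice of $\varphi_j$ amounts to multiplying the $k$th slope by $S(\theta_k)/S(\theta^*)=1+O(s)$, which preserves Assumption 4. The term of degree $K$ now vanishes, so the coefficients differ by $O(s^{K+1})$. Take $s$ to be a small multiple of $T^{-1/(2K+2)}$.

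*(iii)* The lower bound is (ii). For the upper bound, let $\hat\Sigma$ be the sample second moment of $x_{[I_1],\tau}$, and let $\Sigma=\beta_{[I_1]}\beta_{[I_1]}'$. Add $|(V'\hat\Sigma V)_{12}|$ to the criterion in S3.

Put $\epsilon=\|\hat G-G\|+\|\hat\Sigma-\Sigma\|$. Since $e_\tau=0$, the second term is at most a constant times the error in the sample second moment of $f_\tau$. Hence $\mathbb E[\epsilon^21_\Omega]\lesssim1/T$. As the loss is bounded, it suffices to prove $d(\hat{\boldsymbol\theta},\boldsymbol\theta)\lesssim\epsilon^{1/3}$ on $\Omega$ when $\epsilon$ is below a small constant.

Because $V'\Sigma V$ is diagonal, both terms of the criterion are $O(\epsilon)$ at the minimizer. With $M=\hat V^{-1}V$, this gives
$$
B(\hat{\boldsymbol\theta})=MB(\boldsymbol\theta)+O(\epsilon),\qquad \sum_{l=1}^2(\hat V'\Sigma\hat V)_{ll}M_{l1}M_{l2}=O(\epsilon).
$$
Define $\lambda_l=M_{l2}S(\hat\theta_l)/S(\theta_2)$ and $\pi_l=\lambda_l(1-\lambda_l)$. Lag zero gives $M_{l1}S(\hat\theta_l)/S(\theta_1)=1-\lambda_l+O(\epsilon)$. Since $M$ and $M^{-1}$ are bounded,
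$$
|\lambda_l|\lesssim1,\qquad|\lambda_1-\lambda_2|\gtrsim1,\qquad w_1\pi_1+w_2\pi_2=O(\epsilon)\quad\text{for some }w_1,w_2\asymp1. \tag{A5}
$$
Write $\theta_2-\theta_1=(D,E)$. Lemma 3 with $n=3$ shows that, on the complex unit disc,
$$
g_{\hat\theta_l-\theta_1}(z)=1-\lambda_l+\lambda_le^{Dz+Ez^2}+O(\epsilon).
$$
Comparing the first four Taylor coefficients of the logarithms yields
$$
\hat\theta_l=\theta_1+\lambda_l(D,E)+(0,\pi_lD^2/2)+O(\epsilon), \tag{A6}
$$
$$
\pi_l\{6DE+(1-2\lambda_l)D^3\}=O(\epsilon), \tag{A7}
$$
$$
\pi_l\{12E^2+12(1-2\lambda_l)D^2E+(1-6\pi_l)D^4\}=O(\epsilon). \tag{A8}
$$
The braces in (A7) for $l=1,2$ differ by $2(\lambda_2-\lambda_1)D^3$. Thus $|\pi_l||D|^3\lesssim\epsilon$ for one $l$, and then for both by (A5). Equation (A8) now gives $|\pi_l|E^2\lesssim\epsilon+|\pi_l|D^4\lesssim\epsilon$.

Let $\bar\pi=\max_l|\pi_l|\lesssim1$. Each $\lambda_l$ is within $2\bar\pi$ of $\{0,1\}$. Since the $\lambda_l$ are bounded and separated, $\{\lambda_1,\lambda_2\}$ is at Hausdorff distance $O(\bar\pi)$ from $\{0,1\}$. By (A6),
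$$
d(\hat{\boldsymbol\theta},\boldsymbol\theta)\lesssim\bar\pi(|D|+|E|)+\epsilon\lesssim(\bar\pi|D|^3)^{1/3}+(\bar\pi E^2)^{1/2}+\epsilon\lesssim\epsilon^{1/3}. \qquad∎
$$

### A.4 Proof of Proposition 1

By Assumption 1, the mean squared distance is at least $1/L$ times the squared Frobenius distance between $\mathrm{diag}(\alpha)B(\boldsymbol\theta)$ and $H'\mathrm{diag}(\tilde\alpha)B(\tilde{\boldsymbol\theta})$. Matrices of the latter form are a closed set, so it suffices to exclude equality. Equality would mean that, for every $l$,
$$
\tilde\alpha_lb(\tilde\theta_l)=\sum_k(H^{-1})_{kl}\,\alpha_kb(\theta_k).
$$
By Lemma 1, any $K+1$ or fewer distinct profiles are linearly independent when $J\ge2K$. Each column of $H^{-1}$ would thus have at most one nonzero entry, making $H$ a scaled permutation matrix. ∎

## Appendix B. Technical Lemmas and Their Proofs

For an entire function $F$, write $\|F\|=\max_{z\in\mathbb C,\,|z|\le1}|F(z)|$. The first lemma is the zero count of Kalai, Moitra and Valiant (2010), extended to polynomial coefficients and to zeros counted with multiplicity.

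**Lemma 1.** *Let $F=\sum_iP_ig_{\vartheta_i}$ be a nonempty finite sum with distinct $\vartheta_i=(u_i,v_i)$. Suppose the $P_i$ are nonzero real polynomials with $\deg P_i\le2n_i-2$, for positive integers $n_i$ with sum $n$. Then $F$ has at most $2n-2$ real zeros, counted with multiplicity. In particular, $F\not\equiv0$.*

*Proof.* We use induction on the number of distinct $v_i$. After dividing by $e^{z^2\min v_i}$, assume $\min v_i=0$.

If all $v_i=0$, the classical bound for exponential polynomials gives at most $\sum_i(\deg P_i+1)-1\le2n-2$ zeros.

Otherwise, let $n_0=\sum_{v_i=0}n_i$. For $v_i>0$, let $\phi_i$ be the $N(u_i,2v_i)$ density. Integration by parts gives
$$
F(z)=\sum_{v_i=0}P_i(z)e^{u_iz}+\int e^{zx}A(x)\,dx,\qquad A=\sum_{v_i>0}P_i(-\partial_x)\phi_i.
$$
The function $A$ has the form in the lemma, with the same polynomial degrees and the distinct parameters $(u_i/(2v_i),-1/(4v_i))$. By induction, its real zeros $x_1,\dots,x_q$, listed with multiplicity, satisfy $q\le2(n-n_0)-2$. Put
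$$
p(x)=\prod_{v_i=0}(x-u_i)^{2n_i}\prod_{l=1}^q(x-x_l).
$$
The product $pA$ has constant sign and is not identically zero. Hence
$$
p(\partial_z)F(z)=\int e^{zx}p(x)A(x)\,dx
$$
has no real zero. By Rolle's theorem, each operator $\partial_z-a=e^{az}\partial_ze^{-az}$ lowers the number of real zeros by at most one. Thus $F$ has at most $\deg p\le2n-2$ of them. ∎

Given $\theta_0,\dots,\theta_{n-1}$, let $d_1\le d_2\le\cdots$ be the ordered distances from $\theta_0$ to the others. Define
$$
W=1\quad(n=1),\qquad W=d_1\quad(n=2),\qquad W=d_1d_2^{2n-3}\quad(n\ge3).
$$

**Lemma 2.** *Let $F_\nu=\sum_{k=0}^{n-1}c_{k\nu}g_{\theta_{k\nu}}$ have nonzero real coefficients, distinct parameters and $\|F_\nu\|=1$. Suppose the parameters converge as $\nu\to\infty$, with $n_i$ of them tending to each distinct limit $\vartheta_i$. Then, along a subsequence:*

*(a) $F_\nu$ converges locally uniformly on $\mathbb C$ to $\sum_iP_ig_{\vartheta_i}$, where $\deg P_i\le2n_i-2$ and not all $P_i$ vanish;*

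*(b) $|c_{0\nu}|W_\nu$ is bounded.*

*Proof.* We use induction on $n$ and pass to subsequences freely. The case $n=1$ is immediate.

*Case 1: there are at least two limits.* Split $F_\nu=\sum_iF_{\nu i}$ according to the limits, and let $a_\nu=\max_i\|F_{\nu i}\|$. Each group has fewer than $n$ terms. By induction, $F_{\nu i}/a_\nu\to P_ig_{\vartheta_i}$ with the stated degrees, and not all the limits vanish. Their sum is nonzero by Lemma 1. Therefore $1/a_\nu=\|F_\nu/a_\nu\|$ has a positive finite limit, which proves (a).

Let $W_\nu'$ be computed within the group containing $\theta_{0\nu}$. The parameters are bounded, and adding points cannot increase $d_1$ or $d_2$, so $W_\nu\lesssim W_\nu'$. By induction, $|c_{0\nu}|W_\nu'\lesssim a_\nu\lesssim1$. This proves (b).

*Case 2: there is one limit.* Dividing by $g_{\theta_{0\nu}}$ and renormalizing by a factor of order one, we may assume $\theta_{0\nu}=0$. Set
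$$
s_\nu=\max_k\max\{|u_{k\nu}|,|v_{k\nu}|^{1/2}\}\to0,\qquad\theta^*_{k\nu}=(u_{k\nu}/s_\nu,\ v_{k\nu}/s_\nu^2).
$$
Write $F_\nu(z)=a_\nu F_\nu^*(s_\nu z)$, where $a_\nu>0$ and $F_\nu^*$ has parameters $\theta^*_{k\nu}$ and norm one. The rescaled parameters are bounded and have at least two distinct limits. Case 1 therefore applies to $F^*_\nu$.

By Lemma 1, the limit of $F_\nu^*$ has a nonzero Taylor coefficient of order at most $2n-2$. Consequently,
$$
F_\nu^*(s_\nu z)=\Pi_\nu(z)+O(s_\nu^{2n-1})
$$
locally uniformly, where $\deg\Pi_\nu\le2n-2$ and $\|\Pi_\nu\|\gtrsim s_\nu^{2n-2}$. It follows that $a_\nu s_\nu^{2n-2}\lesssim1$ and $F_\nu=a_\nu\Pi_\nu+O(s_\nu)$. This proves (a).

For $n\ge3$, each original distance is at most $s_\nu$ times the rescaled one, so $W_\nu\le s_\nu^{2n-2}W_\nu^*$. Hence
$$
|c_{0\nu}|W_\nu\le a_\nu s_\nu^{2n-2}\,|c^*_{0\nu}|W_\nu^*\lesssim1.
$$
For $n=2$, the first two derivatives of $F_\nu/g_{\theta_{1\nu}}$ at zero are $-c_{0\nu}u_{1\nu}$ and $c_{0\nu}(u_{1\nu}^2-2v_{1\nu})$. Both are bounded by Cauchy's estimates, which gives (b). ∎

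**Lemma 3.** *For each $n$ there is $C=C(n,\Theta)$ such that every real combination $F=\sum_{k=0}^{n-1}c_kg_{\theta_k}$ with parameters in $\Theta$ satisfies*
$$
\|F\|+|c_0|W\le C\max_{j=0,\dots,2n-2}|F(j)|.
$$

*Proof.* Enlarge $\Theta$ to a closed ball. By continuity, it suffices to treat distinct parameters and nonzero coefficients. If the claim fails, there is a sequence with $\|F_\nu\|=1$ and convergent parameters along which the ratio of the left side to the maximum diverges.

By Lemma 2, the left side is bounded along a subsequence, and $F_\nu$ converges to a function covered by Lemma 1. That limit cannot vanish at all $2n-1$ points $0,\dots,2n-2$. The ratio is therefore bounded, a contradiction. ∎

The next lemma is the construction behind Theorems 1 and 2.

**Lemma 4.** *Let $K\ge2$. There are $\eta>0$ and real-analytic functions $\vartheta_k=(u_k,v_k)$, $0\le k\le K$, and $\mu_k$, $1\le k\le K$, of $(\delta,s)$ near $(0,0)$ such that:*

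*(i) $u_0-u_1=2\eta\delta$ and $v_0-v_1=O(\delta)$, while $u_1,\dots,u_K$ are distinct at $(0,0)$;*

*(ii) $\mu_1=1+O(\delta)$ and $\mu_k=O(\delta)$ for $k\ge2$;*

*(iii) the function $R=g_{\vartheta_0}-\sum_{k=1}^K\mu_kg_{\vartheta_k}$ satisfies $R(js)=0$ for $j=0,\dots,2K-1$, and $|R(js)|\lesssim|\delta|s^{2K}$ for $j=0,\dots,J$.*

*Proof.* We first make three curves imitate a quartic polynomial. We then cancel that polynomial to order $2K$ with $K-2$ further curves.

*Step 1: three curves.* Let $\mathcal D_\delta\varphi=\sum_{i=0}^2\omega_i\varphi(\xi_i)$ be the second divided difference at $(\xi_0,\xi_1,\xi_2)=(1+\delta,1-\delta,-2)$. Its weights are
$$
\omega_0=\frac1{2\delta(3+\delta)},\qquad\omega_1=\frac{-1}{2\delta(3-\delta)},\qquad\omega_2=\frac1{9-\delta^2}.
$$
Divided differences of entire functions are analytic in the nodes. Thus $\mathcal D_\delta$ extends to $\delta=0$, where $\mathcal D_0\xi^n=(3n-1+(-2)^n)/9$. For $n=0,\dots,7$, these values are $0,0,1,0,3,-2,9,-12$.

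For $r=(r_0,\dots,r_4)$, define
$$
\Psi(z)=\mathcal D_\delta\Big[(1+r_1\xi+r_0\xi^2)\exp\big\{(\xi-\tfrac25+r_4)z+(-\tfrac12\xi^2+r_3\xi+r_2\xi^2)z^2\big\}\Big]=\sum_{n\ge0}\Psi_nz^n.
$$
We have
$$
e^{w-w^2/2}=1+w-\frac{w^3}3-\frac{w^4}{12}+\frac{w^5}{20}+\frac{w^6}{45}-\frac{w^7}{252}+\cdots.
$$
Therefore, at $\delta=0$ and $r=0$,
$$
\Psi(z)=e^{-2z/5}\Big(-\frac{z^4}4-\frac{z^5}{10}+\frac{z^6}5+\frac{z^7}{21}+\cdots\Big)=-\frac{z^4}4+\frac{11}{50}z^6-\kappa z^7+\cdots,\qquad\kappa=\frac{33}{875}.
$$
At this point, the derivatives of $\Psi$ in $r_0,\dots,r_4$ have lowest-order terms $1,z,z^2,z^3,-z^5/4$. The Jacobian of $r\mapsto(\Psi_0,\Psi_1,\Psi_2,\Psi_3,\Psi_5)$ is thus triangular and invertible.

Let $p=(p_0,\dots,p_3)$ range over any fixed bounded open set. For small $(\delta,\eta)$, the implicit function theorem gives an analytic $r(\delta,\eta,p)$, with $r(0,0,p)=0$, such that $\Psi_n=\eta^{4-n}p_n$ for $n\le3$ and $\Psi_5=0$. Then
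$$
Q(z):=\eta^{-4}\Psi(\eta z)=\sum_{n=0}^3p_nz^n+\Psi_4z^4+\sum_{n\ge6}\eta^{n-4}\Psi_nz^n
$$
is analytic in $(z,\delta,\eta,p)$, including at $\eta=0$.

*Step 2: the remaining curves.* Put
$$
F(z)=Q(z)+\sum_{k=3}^Kc_ke^{u_kz+kz^2},
$$
where the sum is empty if $K=2$. We require the divided differences $F[0,s,\dots,js]$ to vanish for $j=0,\dots,2K-1$. These are $2K$ analytic equations in the $2K$ unknowns $p$ and $(c_k,u_k)_{k\ge3}$. At $s=0$, they say that the Taylor coefficients of $F$ of order below $2K$ vanish.

Let $\ell_3,\dots,\ell_K$ be the Lagrange polynomials for the nodes $3,\dots,K$. At $\delta=\eta=s=0$, a solution is
$$
p_1=p_3=u_k=0,\qquad c_k=\frac{\ell_k(0)}{2k^2}\ne0,\qquad p_0=-\sum_kc_k,\qquad p_2=-\sum_kkc_k.
$$
Indeed, $F$ is then even. For $2\le i\le K-1$, Lagrange interpolation gives $\sum_kc_kk^i/i!=\frac14\,1\{i=2\}$, which cancels the term $-z^4/4$.

The columns of the Jacobian are the first $2K$ Taylor coefficients of $1,z,z^2,z^3$, $e^{kz^2}$ and $c_kze^{kz^2}$. After the first four rows and columns are removed, the even and odd rows form two scaled Vandermonde matrices. The Jacobian is therefore invertible, and the solution extends analytically to small $(\delta,\eta,s)$.

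For $\delta\eta\ne0$ we now have $F=\sum_{k=0}^Kc_kg_{\vartheta_k}$. Here $\vartheta_k=(u_k,k)$ for $k\ge3$, and for $i\le2$,
$$
c_i=\eta^{-4}\omega_i(1+r_1\xi_i+r_0\xi_i^2),\qquad
\vartheta_i=\Big(\eta(\xi_i-\tfrac25+r_4),\ \eta^2(-\tfrac12\xi_i^2+r_3\xi_i+r_2\xi_i^2)\Big). \tag{B1}
$$

*Step 3: distinct linear coefficients.* Set $\delta=s=0$ and let $\eta\to0$. By (B1), $u_1=\frac35\eta+O(\eta^2)$ and $u_2=-\frac{12}5\eta+O(\eta^2)$.

For $k\ge3$, analyticity gives $u_k=O(\eta)$. The equations for the coefficients of $z^{2i+1}$, $2\le i\le K-1$, read
$$
\sum_{k=3}^Kc_ku_k\Big(\frac{k^i}{i!}+O(\eta^2)\Big)=-\eta^{2i-3}\Psi_{2i+1}=\kappa\eta^3\,1\{i=3\}+O(\eta^4).
$$
Since $\sum_k\ell_k'(0)k^{i-2}=1\{i=3\}$, solving this system gives
$$
u_k=12\kappa\eta^3\,\frac{\ell_k'(0)}{\ell_k(0)}+O(\eta^4)=12\kappa\eta^3\Big(\frac1k-\sum_{l=3}^K\frac1l\Big)+O(\eta^4).
$$
Thus $u_1,\dots,u_K$ are distinct for small $\eta>0$. Fix such an $\eta$. Together with (B1), this proves (i).

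*Step 4: normalization.* Set $\mu_k=-c_k/c_0$, so that $R=F/c_0$. By (B1), both $1/c_0$ and the $\mu_k$ extend analytically to $\delta=0$. Moreover, $1/c_0=O(\delta)$ and $\mu_1=1+O(\delta)$, while $c_2,\dots,c_K$ are bounded. This proves (ii).

Newton's interpolation formula gives
$$
F(z)=F[0,s,\dots,(2K-1)s,z]\prod_{j=0}^{2K-1}(z-js).
$$
The divided difference is bounded for small $(\delta,s,z)$. Evaluating at $z=0,s,\dots,\max\{J,2K-1\}s$ and dividing by $c_0$ proves (iii). ∎

**Lemma 5.** *Suppose Assumptions 1–4 hold and $\log N=o(T)$. Uniformly over $\mathcal P(0)$, there is an event $\Omega$ of probability $1-O(1/T)$ on which $V=(\beta_{[I_1]}')^{-1}\mathrm{diag}(\alpha)$ exists and is feasible in S3. With $G=VB(\boldsymbol\theta)$,*
$$
\mathbb E\big[\|\hat G-G\|^21_\Omega\big]\lesssim1/T.
$$

*Proof.* We use the following case of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Suppose a centered Gaussian vector has a covariance matrix of bounded norm, and $\|A\|+\|A\|_F^2\lesssim1/T$. Then its quadratic form in $A$ has variance $O(1/T)$, and deviates from its mean by any fixed amount with probability at most $2e^{-cT}$.

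By Assumptions 1–3 and a union bound, with probability $1-O(1/T)$ every off-diagonal entry of $\hat\Gamma$ is within $1/(4KL^3)$ of the corresponding entry of $\beta\Sigma_f\beta'$, where $\Sigma_f=\mathrm{Var}(f_\tau)$. Call this event $\Omega_1$.

The sets in Assumption 2 give a population block with $\sigma_K\ge L^{-3}$. On $\Omega_1$, the selected sets therefore satisfy
$$
\sigma_K(\beta_{[I_2]}\Sigma_f\beta_{[I_1]}')\ge1/(2L^3).
$$
Both selected loading matrices have norm at most $KL$, and hence inverses of norm at most $2KL^5$. Thus $V$ is feasible.

Let $X_t$, $Z_t$ and $\mathbf f_t$ stack lags $0,\dots,J$ of $x_{[I_1]}$, $x_{[I_2]}$ and $f$. If $G_j$ is the column of $G$ for lag $j$, then
$$
y_{t+h}=\mathrm{vec}(G)'X_t+\zeta_t,\qquad\zeta_t=\varepsilon_{t+h}-\sum_jG_j'e_{[I_1],mt-j}.
$$
Condition on all the factors and on the idiosyncratic errors up to date $\tau_0$. This fixes $I_1$, $I_2$, $G$ and $\Omega_1$, and leaves the law of the errors used in S2 unchanged. Since $I_1\cap I_2=\emptyset$, the conditional mean of $Z_t\zeta_t$ is zero, and that of $Z_tX_t'$ is
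$$
(\mathbb I_{J+1}\otimes\beta_{[I_2]})\,\mathbf f_t\mathbf f_t'\,(\mathbb I_{J+1}\otimes\beta_{[I_1]}').
$$
Terms more than $J$ periods apart are conditionally independent. On $\Omega_1$, their conditional variances are $O(1+\|\mathbf f_t\|^2)$. Step S2 uses of order $T$ periods, so on $\Omega_1$ both sample averages differ from their conditional means with mean squared error $O(1/T)$.

The average of $\mathbf f_t\mathbf f_t'$ also has variance $O(1/T)$, and its mean has eigenvalues at least $1/L$. By Chebyshev's inequality, the average of $Z_tX_t'$ has a bounded inverse on an event $\Omega\subset\Omega_1$ of probability $1-O(1/T)$. On $\Omega$, $\|\hat G-G\|$ is at most a constant times the norm of the average of $Z_t\zeta_t$, which proves the claim. ∎
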